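\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,geometry,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Large Stepsizes and Acceleration of Stochastic Adam\\ for Physics-Informed Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gao recently proved that minibatch Adam drives the empirical loss of a wide two-layer physics-informed neural network (PINN) for the Poisson equation to zero at a linear rate. With condition number $\kappa$, effective batch size $b$ and failure probability $\delta$, that guarantee takes $\widetilde O((\kappa+\kappa^2/b)/(1-\beta_1))$ iterations and width $\widetilde O(\kappa^2/\delta)$. We show that Adam tolerates much larger stepsizes. Unmodified Adam needs only $\widetilde O(\kappa+1/(1-\beta_1))$ iterations, even with one interior point and one boundary point per step. With a tuned $\beta_1$ and a short warm-up it needs $\widetilde O(\sqrt\kappa+\kappa/b)$ iterations, which is accelerated and gives a linear speedup in the batch size. The bounds hold along the whole trajectory with probability $1-\delta$, at width $\widetilde O(\kappa^2)$, and all requirements are polylogarithmic in $1/\delta$. The main difficulty is that Adam's diagonal metric changes with the current minibatch. We control it by comparing all pairs of iterates in a time block, which gives a self-bounding estimate for a discrete $H^{1/2}$ seminorm of the trajectory. The same results hold for regression.
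\end{abstract}

\section{Introduction}

Adam~\cite{adam} is the usual first-stage optimizer for physics-informed neural networks (PINNs)~\cite{raissi}. PINN losses are badly conditioned, so the value of a convergence guarantee depends mostly on how it scales with the condition number. For the Poisson equation in dimension $d$, this number is $\kappa\asymp d^2/\lambda_0$, where $\lambda_0$ is the smallest eigenvalue of the limiting Gram matrix.

The neural tangent kernel approach~\cite{jacot,du} has given global convergence of gradient descent~\cite{ggn} and of stochastic gradient descent (SGD)~\cite{jinwu} for wide PINNs. The closest work to ours is that of Gao~\cite{gao}, who treats Adam and also sharpens the bounds for SGD. The analysis there uses a local Polyak--\L{}ojasiewicz inequality and compares the gradient noise with the full gradient. As in~\cite{bassily}, this forces a normalized stepsize of order $b/\kappa$ or less, where $b$ is the batch size. The resulting complexity is quadratic in $\kappa$ for small batches, and momentum makes it worse.

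Faster rates are known for methods with a fixed metric. Liu et al.~\cite{aiming} track the distance to the solution set and obtain complexity linear in $\kappa$ for SGD on wide regression networks, at a width polynomial in $1/\delta$. For convex interpolation problems with quadratic growth, Woodworth and Srebro~\cite{ws} reach $\widetilde O(\sqrt\kappa+\kappa/b)$ by a restarted accelerated method and prove a nearly matching lower bound. Garg and Derezi\'nski~\cite{garg}, improving on~\cite{bcw}, obtain this complexity for minibatch heavy ball on quadratics. Full-batch heavy ball also accelerates on wide ReLU networks~\cite{wla}.

For Adam, Dereich, Jentzen and Riekert~\cite{djr} prove an accelerated rate that is local and uses exact gradients. A global stochastic result faces an extra obstacle. Distances must be measured in a diagonal metric that changes at every step and depends on the current minibatch. The classical regret analysis~\cite{duchi} pays for these changes through an assumed $\ell_\infty$ bound on the iterates. We instead bound the coordinatewise oscillations of the trajectory by the regret inequality itself. Our contributions are the following.
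\begin{enumerate}
\item For Adam with a constant stepsize, we prove the complexity $\widetilde O(\kappa+1/(1-\beta_1))$ at every batch size. For small batches and fixed $\beta_1$, this improves \cite[Theorems 2 and 4]{gao} by a factor $\kappa$.
\item With a tuned $\beta_1$ and a short warm-up, we prove the complexity $\widetilde O(\sqrt\kappa+\kappa/b)$. To our knowledge, this is the first accelerated global rate for minibatch Adam on neural networks.
\item We replace convergence in restricted expectation by a bound that holds for all iterations simultaneously. The factors $\delta^{-1}$ in the width and $\delta^{-1/2}$ in the damping become logarithmic.
\end{enumerate}
The model and the initialization estimates are those of~\cite{gao}. We also borrow four devices from that paper: a cutoff network, a scalar bound for the second moments, a square-root telescoping bound for the total movement, and a neuron-wise movement estimate.

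\medskip\noindent\textbf{Notation.}
We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|x\|_M^2=x^\top Mx$. Time intervals consist of integers. The constants $C,c>0$ may change from line to line and depend only on the fixed boundary penalty. The notation $\widetilde O$ hides logarithmic factors, including the logarithm of the target accuracy.

\section{Fast Convergence of Adam for Regression}

Let $x_1,\dots,x_n\in\R^d$ be distinct points with $\|x_i\|\le1$, and let $|y_i|\le1$. The network is
\[
u_\theta(x)=\frac1{\sqrt m}\sum_{r=1}^ma_r\sigma(w_r^\top\widetilde x),\qquad
\sigma=\tanh,\qquad \widetilde x=(x,1)/\sqrt2 .
\]
All parameters $\theta_r=(a_r,w_r)$ are trained. They start from independent draws $w_r^{(0)}\sim\mathcal N(0,I_{d+1})$ and $a_r^{(0)}\sim\mathrm{Uniform}\{-1,1\}$. With $R_i(\theta)=(u_\theta(x_i)-y_i)/\sqrt n$, put
\begin{equation}\label{eq:objects}
L=\tfrac12\|R\|^2,\qquad J=\nabla R,\qquad K=JJ^\top,\qquad
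\lambda_0=\lambda_{\min}\bigl(\E K(\theta^{(0)})\bigr).
\end{equation}
Then $\lambda_0>0$ by \cite[Lemma 1]{gao}. The gradient estimate $g^{(t)}$ averages the sample gradients over a uniformly random subset of fixed size. The subsets are independent of each other and of the initialization.

For $\beta_1,\beta_2\in[0,1)$, write $\gamma=1-\beta_1$, $\nu=1-\beta_2$, $\gamma_t=\gamma/(1-\beta_1^{t+1})$ and $\nu_t=\nu/(1-\beta_2^{t+1})$. Adam with bias correction is
\begin{equation}\label{eq:adam}
\widehat s^{(t)}=\gamma_t\sum_{k=0}^t\beta_1^{t-k}g^{(k)},\quad
\widehat v^{(t)}=\nu_t\sum_{k=0}^t\beta_2^{t-k}g^{(k)\odot2},\quad
\theta^{(t+1)}=\theta^{(t)}-\frac{\eta_t\,\widehat s^{(t)}}{\sqrt{\widehat v^{(t)}}+\epsilon},
\end{equation}
with coordinatewise operations. We use the scaling $\epsilon=\bar\epsilon/\sqrt m$ and $\eta=\bar\eta\epsilon$ of~\cite{gao}.

Our conditions involve a scale $H\ge\lambda_0$, the number $N$ of residuals, and an effective batch size $b\in[1,\infty]$. For regression, $H=C_H$ is a large constant, $N=n$, and $b$ is the batch size, with $b=\infty$ for a full batch. Define
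\begin{equation}\label{eq:warm}
\kappa=\frac H{\lambda_0},\qquad h=H\bar\eta,\qquad
\eta_t=\eta\min\Bigl\{1,\frac1{16h\gamma_t}\Bigr\}.
\end{equation}
If $h\le1/16$, then $\eta_t=\eta$ for all $t$, so the algorithm is unmodified Adam. Otherwise \eqref{eq:warm} is a warm-up of at most $32h$ steps.

Let $\delta\in(0,1)$, let $C_0$ be a sufficiently large constant, and take
\begin{equation}\label{eq:T}
\ell\ge C_0\log\frac{2mN\kappa}{\delta\min\{h,1\}},\qquad
T=\begin{cases}\lceil\ell/\gamma+8\ell^6\kappa/b\rceil,&h\le1/16,\\
\lfloor8\kappa/h\rfloor,&h>1/16.\end{cases}
\end{equation}
The conditions on the stepsize, the width and the damping are
\begin{gather}
0<h\le\frac1{32}\min\Bigl\{\frac b{\ell^6},\ \frac1\gamma,\ \frac{\gamma\kappa}\ell\Bigr\},\label{eq:step}\\
m\ge\ell^{10}\kappa^2,\qquad \bar\epsilon\ge H\ell^7(\ell+\nu T)^{3/2}.\label{eq:width}
\end{gather}
We have not optimized the powers of $\ell$.

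\begin{theorem}[Regression]\label{thm:reg}
Let $\beta_1,\beta_2\in[0,1)$ and assume \eqref{eq:step}--\eqref{eq:width}. With probability at least $1-\delta$ over the initialization and the minibatches,
\begin{equation}\label{eq:rate}
L(\theta^{(t)})\le CH\gamma T\exp(-c\bar\eta\lambda_0t)\qquad\text{for all }t\ge0,
\end{equation}
and $\theta^{(t)}$ converges to a point $\theta^\star$ with $L(\theta^\star)=0$.
\end{theorem}

\begin{proof}[Proof sketch]
Appendices~\ref{app:core} and~\ref{app:net} contain the full proof. We regard Adam as heavy ball in a diagonal metric $M_t$, and work on blocks of at most $T$ steps. On a block, each diagonal entry of $M_t$ has total variation $O(\ell^{-4})$.

We first write the regret inequality between times $i<j$, with $\theta^{(i)}$ as the comparator. The changing metric contributes $O(\ell^{-4})$ times the sum of the squared oscillations of the coordinates. By chaining, that sum is at most $C\ell\mathcal N$, where
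\[
\mathcal N=\sum_{i<j}\frac{\|\theta^{(j)}-\theta^{(i)}\|^2}{(j-i)^2}.
\]
The regret inequality also bounds $\|\theta^{(j)}-\theta^{(i)}\|^2$. Summing it over pairs with weights $(j-i)^{-2}$ gives $\mathcal N\le C\ell^{-2}\mathcal N$ plus terms that occur already for a fixed metric. The effect of adaptivity is therefore absorbed.

Next, suppose that the loss plus a multiple of the kinetic energy makes little progress on a block. The preceding estimate then shows that the sum of the gradients over the block is small. Pairing this sum with the Gauss--Newton direction gives a contradiction. Finally, we join the blocks and control the rare blocks on which concentration fails.
\end{proof}

\paragraph{Discussion.}
The exponent $\bar\eta\lambda_0=h/\kappa$ has the same form as in~\cite{gao}, and the gain is in the admissible $h$. There, $h\asymp\nu\lesssim\gamma/\rho_b$, where $\rho_b\asymp1+\kappa/b$ if the batch is full or contains at most half of the data. All comparisons below refer to such batches. Those parameters give $\nu T=\widetilde O(1)$, so up to logarithmic factors they satisfy our conditions. In \eqref{eq:step}, the stepsize is no longer tied to $1-\beta_2$, and the noise restricts it to order $b$ instead of $b/\kappa$.

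The entries of the metric may change by a relative amount that is only inverse polylogarithmic. A direct perturbation of a distance-based argument would need changes of order $\kappa^{-1/2}$, and hence a much larger damping.

\section{Fast Convergence of Adam for PINNs}

Consider $\Delta u=f$ in a bounded domain $\Omega\subset\R^d$, with $u=\varphi$ on $\partial\Omega$. Fix pairwise distinct points $x_1,\dots,x_{n_{\rm PDE}}\in\Omega$ and $z_1,\dots,z_{n_{\rm BC}}\in\partial\Omega$ of norm at most one, with $|f(x_i)|,|\varphi(z_j)|\le1$. For a fixed penalty $\alpha_{\rm BC}>0$, the residual vector is
\[
R(\theta)=\Bigl(\Bigl(\frac{\Delta u_\theta(x_i)-f(x_i)}{\sqrt{n_{\rm PDE}}}\Bigr)_i,\
\Bigl(\frac{\sqrt{\alpha_{\rm BC}}\,(u_\theta(z_j)-\varphi(z_j))}{\sqrt{n_{\rm BC}}}\Bigr)_j\Bigr).
\]
Define $L,J,K,\lambda_0$ by \eqref{eq:objects}. Again $\lambda_0>0$ \cite[Lemma 2]{gao}. Each iteration draws independent uniform subsets of $b_{\rm PDE}$ interior points and $b_{\rm BC}$ boundary points. The estimate $g^{(t)}$ is the gradient of $L$ with each of its two averages replaced by the corresponding minibatch average. In \eqref{eq:warm}--\eqref{eq:width} we now take
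\begin{equation}\label{eq:pinnpar}
H=C_Hd^2,\qquad N=n_{\rm PDE}+n_{\rm BC},\qquad b=\min\{b_{\rm PDE},\,d^2b_{\rm BC}\},
\end{equation}
where the batch size of a group that is used in full counts as $\infty$.

\begin{theorem}[Poisson PINN]\label{thm:pinn}
Let $\beta_1,\beta_2\in[0,1)$, let the batch sizes be arbitrary, and assume \eqref{eq:step}--\eqref{eq:width} with the parameters \eqref{eq:pinnpar}. With probability at least $1-\delta$ over the initialization and the minibatches,
\[
L(\theta^{(t)})\le Cd^2\gamma T\exp(-c\bar\eta\lambda_0t)\qquad\text{for all }t\ge0,
\]
and $\theta^{(t)}$ converges to a point $\theta^\star$ with $L(\theta^\star)=0$.
\end{theorem}

\begin{proof}[Proof sketch]
The Laplacian of a neuron has a factor that is quadratic in $w_r$. We cut off this scalar factor and the output weight. After division by $\sqrt H$, the modified residuals obey the same global derivative bounds as in regression. We also clip the preconditioner. The block analysis applies to this auxiliary algorithm, and its conclusions show that the cutoffs and the clipping are never active. See Appendix~\ref{app:net}.
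\end{proof}

\begin{corollary}[Iteration complexity]\label{cor}
In either setting, let $m\ge\ell^{10}\kappa^2$, $\bar\epsilon\ge CH\ell^{16}$ and $1-\beta_2\le\min\{1-\beta_1,b/\kappa\}$. With probability at least $1-\delta$, the loss stays below any given accuracy after the following number of iterations.
\begin{enumerate}[label=(\roman*)]
\item $\widetilde O(\kappa+1/(1-\beta_1))$, for any $\beta_1$ and $h=\frac1{32}\min\{\ell^{-6},\gamma\kappa/\ell\}$. No warm-up is used.
\item $\widetilde O(\sqrt\kappa+\kappa/b)$, for $\beta_1=1-\kappa^{-1/2}$ and $h=\frac1{32}\min\{b/\ell^6,\sqrt\kappa/\ell\}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Both choices satisfy \eqref{eq:step} and give $\nu T\le C\ell^6$, so \eqref{eq:width} holds. By \eqref{eq:rate}, the loss is at most $\varepsilon\in(0,1)$ once $t\ge C(\kappa/h)(\ell+\log(H/\varepsilon))$.
\end{proof}

\paragraph{Discussion.}
Table~\ref{tab} compares these bounds with earlier ones. For $b=1$, the complexity drops from $\kappa^2$ to $\kappa$. For $b\asymp\sqrt\kappa$, it drops from $\kappa^{3/2}$ to $\sqrt\kappa$, which is also below the full-batch bound $\kappa/(1-\beta_1)$ of \cite[Theorem 3]{gao}. Part (ii) matches, up to logarithms, the optimal complexity for convex interpolation problems~\cite{ws}. We do not claim a lower bound for PINNs themselves.

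The improvement has two costs. Our conditions carry higher powers of logarithms than those of~\cite{gao}, including $\log m$ and $\log(1/h)$. Also, the prefactor in \eqref{eq:rate} is $H\gamma T$ and not $L(\theta^{(0)})$. This allows for spikes of the loss after a large stochastic step, and affects the complexity only through a logarithm.

\begin{table}[t]
\centering\small
\begin{tabular}{lccc}
\toprule
Method&Width&Damping $\bar\epsilon$&Iterations\\
\midrule
SGD~\cite{jinwu}, as reported in~\cite{gao}&$d^4\kappa^4/\delta^2$&--&$\sqrt d\,\kappa^2$\\
SGD \cite[Proposition 1]{gao}&$\kappa^2/\delta$&--&$\kappa+\kappa^2/b$\\
Adam \cite[Theorem 4]{gao}&$\kappa^2/\delta$&$d^2/\sqrt\delta$&$(\kappa+\kappa^2/b)/(1-\beta_1)$\\
\midrule
Adam, Corollary~\ref{cor}(i)&$\kappa^2$&$d^2$&$\kappa+1/(1-\beta_1)$\\
Adam with warm-up, Corollary~\ref{cor}(ii)&$\kappa^2$&$d^2$&$\sqrt\kappa+\kappa/b$\\
\bottomrule
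\end{tabular}
\caption{Guarantees for stochastic training of Poisson PINNs, up to logarithmic factors. Here $\kappa\asymp d^2/\lambda_0$ and $b$ is given by \eqref{eq:pinnpar}.}\label{tab}
\end{table}

\section{Conclusion}

For wide two-layer networks, minibatch Adam converges with stepsizes that do not shrink with the condition number, and its momentum gives acceleration with a linear speedup in the batch size. Two questions are left open here. As in~\cite{gao}, our damping dominates $\sqrt{\widehat v^{(t)}}$, and we do not know whether the same complexity holds for much smaller damping. We also do not know whether the warm-up in Corollary~\ref{cor}(ii) can be dropped. We use it because bias correction makes the first update essentially a gradient step of size $\bar\eta$, which is large in the accelerated regime.

\appendix

\section{Auxiliary Lemmas}

The first lemma is the Bernstein form of \cite[Theorem 3.4]{pinelis}.

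\begin{lemma}[Vector Bernstein inequality]\label{lem:pin}
Consider a martingale in a Euclidean space that starts at zero. Suppose that, almost surely, its increments have norm at most $B$ and their conditional second moments sum to at most $W$. Then its norm ever reaches $x$ with probability at most $2\exp(-x^2/(2W+2Bx/3))$.
\end{lemma}

The second is a chaining inequality in the style of Rademacher--Menshov and of~\cite{grr}. We write $\operatorname{osc}_If=\max_If-\min_If$.

\begin{lemma}[Oscillation bound]\label{lem:osc}
For a real function $f$ on a finite integer interval $I$,
\[
(\operatorname{osc}_If)^2\le36\lceil\log_2|I|\rceil\sum_{i,j\in I,\ i<j}\frac{(f_j-f_i)^2}{(j-i)^2}.
\]
\end{lemma}

\begin{proof}
Fix $x\in I$. Repeated bisection gives intervals $I=I_0\supset\dots\supset I_p=\{x\}$ with $p\le\lceil\log_2|I|\rceil$, such that $I_{k+1}$ and $I_k'=I_k\setminus I_{k+1}$ each have at least $|I_k|/3$ points. Let $\bar f(A)$ be the average of $f$ over $A$. By Jensen's inequality,
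\[
(\bar f(I_{k+1})-\bar f(I_k))^2\le(\bar f(I_{k+1})-\bar f(I_k'))^2
\le9\sum_{i\in I_{k+1},\,j\in I_k'}\frac{(f_j-f_i)^2}{(j-i)^2}.
\]
Different values of $k$ involve disjoint sets of pairs. By Cauchy--Schwarz, $(f_x-\bar f(I))^2$ is at most $9p$ times the sum over all pairs. Apply this at a maximizer and at a minimizer of $f$.
\end{proof}

\section{Heavy Ball in a Slowly Varying Diagonal Metric}\label{app:core}

Throughout the appendices we assume \eqref{eq:T} and \eqref{eq:step}. The constants $C,c$ do not depend on $C_0$. Hence any quantity $C\ell^{-a}$ with $a>0$ can be made small by enlarging $C_0$.

\subsection{Setting}

Let $r_i:\R^p\to\R$ be $C^1$ functions whose indices are split into groups $\mathcal I_k$ of sizes $n_k$. Put $R_i=r_i/\sqrt{n_k}$ for $i\in\mathcal I_k$, and define $L,J,K$ as in \eqref{eq:objects}. In this appendix time is a subscript, so $L_t=L(\theta_t)$ and so on, and $\theta_0$ is deterministic. Let $\mathcal B_{t,k}\subset\mathcal I_k$ be independent uniform subsets of sizes $b_k$, and let $\F_t$ be generated by those drawn before time $t$. Set
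\[
g_t=\sum_k\frac1{b_k}\sum_{i\in\mathcal B_{t,k}}(r_i\nabla r_i)(\theta_t),\quad
Y_t=\sum_k\frac1{b_k}\sum_{i\in\mathcal B_{t,k}}r_i(\theta_t)^2,\quad
G_t=\nabla L(\theta_t),\quad\xi_t=g_t-G_t .
\]
We abbreviate
\begin{gather*}
\beta=\beta_1,\quad\lambda=\frac1{8\kappa},\quad\chi=\frac1b,\quad\alpha=h\gamma,\quad
\alpha_t=\min\Bigl\{h\gamma_t,\frac1{16}\Bigr\},\\
\vartheta=h\lambda T,\qquad t_0=\lceil\ell/\gamma\rceil,\qquad\tau=\frac{\ell^{-4}}{\ell+\nu T}.
\end{gather*}
By \eqref{eq:step}, $\lceil\ell/\gamma+\ell^6\chi/\lambda\rceil\le1/(h\lambda)$. In both cases of \eqref{eq:T}, $T$ lies between these two numbers. Therefore
\begin{equation}\label{eq:par}
\alpha\le\tfrac1{32},\qquad t_0\le T,\qquad h\chi\le\ell^{-6}\vartheta,\qquad\vartheta\le1,\qquad
\vartheta\ge\tfrac12\ \text{ if }h>\tfrac1{16}.
\end{equation}
Moreover, $T$, $1/\lambda$ and $1/(h\lambda)$ are at most $8e^{\ell/C_0}$. We study the iteration
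\begin{equation}\label{eq:iter}
S_t=\beta S_{t-1}+g_t,\qquad u_t:=\theta_{t+1}-\theta_t=-P_tS_t,\qquad P_t=\alpha_t(I+A_t)^{-1},
\end{equation}
with $S_{-1}=u_{-1}=0$, $\theta_{-1}=\theta_0$, $A_{-1}=0$ and $\alpha_{-1}=\alpha_0$. We make three assumptions.
\begin{enumerate}[label=(A\arabic*)]
\item For $i\in\mathcal I_k$, $\sum_{j=1}^p\sup_\theta|\partial_jr_i(\theta)|^2\le H_k$. Here $\sum_kH_k\le1$, and $H_k/b_k\le\chi$ whenever $b_k<n_k$.
\item $J$ is $\mu$-Lipschitz and $K(\theta_0)\succeq4\lambda I$. With $\varrho(\theta)=\max_k\max_{i\in\mathcal I_k}|r_i(\theta)|/\sqrt{H_k}$, we have $\varrho_0^2\le\Lambda_*$ and $\mu\sqrt{\Lambda_*}\le\ell^{-3}\lambda$.
\item $A_t$ is diagonal and $\F_{t+1}$-measurable, $0\preceq A_t\preceq\tau I$, and $A_t\succeq A_{t-1}-\tau\nu_tI$.
\end{enumerate}
In particular, $A_t$ may depend on the current minibatch.

\begin{proposition}\label{prop}
Under (A1)--(A3), with probability at least $1-e^{-\ell/4}$, for all $t\ge0$,
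\[
L_t\le\frac{C\gamma T}\ell\Lambda_*e^{-ch\lambda t},\qquad
\sum_{k\ge0}\sqrt{Y_k}\le\frac{C\ell\sqrt{\Lambda_*}}{h\lambda},\qquad
U_t:=\nu_t\sum_{k=0}^t\beta_2^{t-k}Y_k\le C\ell^2(1+\nu T)\Lambda_* .
\]
\end{proposition}

We first record some consequences of the assumptions. By (A1), the $j$th column of $J(\theta)$ has norm at most a constant $J_j^*$, where $\sum_j(J_j^*)^2\le1$. Both $R$ and $\varrho$ are $1$-Lipschitz. The diagonal of $K(\theta_0)$ gives $\lambda\le H_k/n_k$. Hence
\begin{equation}\label{eq:crude}
\|g_t\|^2\le Y_t\le\varrho_t^2,\qquad\|G_t\|^2\le2L_t\le\varrho_t^2\le2L_t/\lambda .
\end{equation}
Put $\mu_t=\mu\|R_t\|/2$. Taylor's formula for $R$ gives, for every $y$,
\begin{equation}\label{eq:taylor}
\Bigl|\ip{G_t}{\theta_t-y}-\bigl(L_t-L(y)+\tfrac12\|R_t-R(y)\|^2\bigr)\Bigr|\le\mu_t\|\theta_t-y\|^2 .
\end{equation}
We have $\gamma_t\le\gamma+1/(t+1)$, $\nu_t\le\nu+1/(t+1)$ and $\alpha_t\le\alpha_{t-1}\le2\alpha_t$. Together with (A3), this gives
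\begin{equation}\label{eq:Pvar}
P_t\preceq(1+\tau\nu_t)P_{t-1},\qquad
\tau\sum_{t\in I}\nu_t\le C\ell^{-4}\quad\text{for every interval with }|I|\le2T+2 .
\end{equation}
The kinetic energy and our measure of progress are
\[
E_t=\ip{S_t}{P_tS_t},\qquad\Psi_t=L_t+\tfrac18E_{t-1}.
\]
Note that $\|u_t\|^2\le\alpha_tE_t$ and that $\Psi_t$ is $\F_t$-measurable.

For $t\ge t_0-1$ we have $\beta^{t+1}\le e^{-\ell}$, so $\alpha_t=h\gamma_t\le2\alpha$. For these $t$, the metric $M_t=\alpha P_t^{-1}=(1-\beta^{t+1})(I+A_t)$ satisfies
\begin{equation}\label{eq:M}
\tfrac12I\preceq M_t\preceq2I,\qquad\gamma S_t=-M_tu_t/h,\qquad
\max_j\sum_{t\in I}|(M_t-M_{t-1})_{jj}|\le C\ell^{-4}
\end{equation}
for every interval $I\subset[t_0,\infty)$ with $|I|\le2T+1$. The last bound holds because the total variation of a sequence in $[0,\tau]$ is at most $\tau$ plus twice its total decrease.

\subsection{Key Lemmas}

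\begin{lemma}[Minibatch concentration]\label{lem:conc}
Condition on $\F_s$, where $s$ is a bounded stopping time, and consider a fixed number of steps $t\ge s$. Let $\phi_t\ge0$ be $\F_t$-measurable. Suppose that $\sum_t\phi_tL_t\le V$ and $\max_t\chi\phi_t\varrho_t^2\le V$, where $V$ is $\F_s$-measurable. Each of the following holds with probability at least $1-2e^{-\ell}$.
\begin{enumerate}[label=(\alph*)]
\item For given $\F_t$-measurable linear maps $\Phi_t$ into a Euclidean space with $\|\Phi_t\|^2\le\phi_t$, all partial sums of $\sum_t\Phi_t\xi_t$ have norm at most $C\ell\sqrt{\chi V}$.
\item $\sum_t\phi_t\|\xi_t\|^2\le C\ell^2\chi V$.
\item If $\phi_t\in\{0,1\}$, then $\sum_t\phi_tY_t\le C\ell V$.
\end{enumerate}
\end{lemma}

\begin{proof}
A group that is used in full contributes no noise. For any other group, reveal the sampled indices $i_1,\dots,i_{b_k}$ one at a time. For vectors $(v_i)_{i\in\mathcal I_k}$, the Doob martingale of $\sum_jv_{i_j}$ has increments $\frac{n_k-b_k}{n_k-j}(v_{i_j}-\E[v_{i_j}\mid i_1,\dots,i_{j-1}])$. These have norm at most $2\max_i\|v_i\|$. Their conditional second moments sum to at most
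\[
\sum_{j=1}^{b_k}\frac{n_k-b_k}{(n_k-j)(n_k-j+1)}\sum_i\|v_i\|^2=\frac{b_k}{n_k}\sum_i\|v_i\|^2 .
\]
Concatenate these martingales over groups and times.

For (a), take $v_i=\Phi_tr_i\nabla r_i/b_k$. Then $\|v_i\|\le\sqrt{\phi_t}\chi\varrho_t$, and Lemma~\ref{lem:pin} applies with $B=2\sqrt{\chi V}$ and $W=2\chi V$. For (b), let $\Phi_t$ be $\sqrt{\phi_t}$ times the inclusion of $\R^p$ as the $t$th summand of an orthogonal direct sum. For (c), take $v_i=\phi_tr_i^2/b_k\le V$. Lemma~\ref{lem:pin} applies with $B=2V$ and $W=2V^2$, and the conditional means sum to $2\sum_t\phi_tL_t\le2V$.
\end{proof}

We use two energies. The second is a damped form of the modified energy of the leapfrog scheme~\cite{hlw}, and it remains useful when $h$ is large. Put $D_t=\frac12\|R_{t+1}-R_t\|^2\le\frac12\alpha_tE_t$ and
\[
\mathcal E_t^{(1)}=L_t+\tfrac12E_{t-1},\qquad
\mathcal E_t^{(2)}=L_t+\beta L_{t-1}+E_{t-1}-D_{t-1}.
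\]
Since $L_{t-1}\le2L_t+E_{t-1}$, we have
\begin{equation}\label{eq:equiv}
\Psi_t+\tfrac38E_{t-1}=\mathcal E^{(1)}_t\le\mathcal E_t^{(2)}\le16\Psi_t .
\end{equation}

\begin{lemma}[Energy inequalities]\label{lem:energy}
For all $t\ge0$, each of the two energies satisfies
\begin{equation}\label{eq:energy}
\mathcal E_{t+1}-\mathcal E_t\le-\tfrac\gamma2E_{t-1}+\iota_t(E_t+E_{t-1})+\ip{\xi_t}{z_t}+2\alpha_t\|\xi_t\|^2+\pi_tL_t,
\end{equation}
where
\begin{align*}
\text{for }\mathcal E^{(1)}:\quad&\iota_t=2\tau\nu_t+2\alpha_t\mu_t+\tfrac12\alpha_t,&&z_t=-\beta u_{t-1},&&\pi_t=0;\\
\text{for }\mathcal E^{(2)}:\quad&\iota_t=2\tau\nu_t+2\alpha_t\mu_t,&&z_t=P_{t-1}G_t-2\beta u_{t-1},&&\pi_t=\textstyle\sum_j(J_j^*)^2|(P_t-P_{t-1})_{jj}| .
\end{align*}
In both cases $z_t$ is $\F_t$-measurable.
\end{lemma}

\begin{proof}
Taking $y=\theta_{t\pm1}$ in \eqref{eq:taylor} gives
\begin{equation}\label{eq:two}
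\begin{aligned}
L_{t+1}-L_t&\le\ip{G_t}{u_t}+D_t+\mu_t\|u_t\|^2,\\
L_t-L_{t-1}&\le\ip{G_t}{u_{t-1}}-D_{t-1}+\mu_t\|u_{t-1}\|^2 .
\end{aligned}
\end{equation}
Let $W=P_{t-1}^{-1}$. From $g_t=S_t-\beta S_{t-1}$ and Young's inequality,
\begin{align*}
\ip{g_t}{u_t}&=-E_t+\tfrac12\|u_t\|_W^2+\tfrac{\beta^2}2E_{t-1}-\tfrac12\|u_t-\beta u_{t-1}\|_W^2,\\
-\ip{\xi_t}{u_t}&\le-\beta\ip{\xi_t}{u_{t-1}}+\tfrac12\|u_t-\beta u_{t-1}\|_W^2+\tfrac12\|\xi_t\|^2_{P_{t-1}}.
\end{align*}
Add these, use $\|u_t\|_W^2\le(1+\tau\nu_t)E_t$ and $1-\beta^2\ge\gamma$, and insert the result in the first line of \eqref{eq:two}. This proves the claim for $\mathcal E^{(1)}$.

For the second energy, \eqref{eq:two} gives
\[
\mathcal E^{(2)}_{t+1}-\mathcal E^{(2)}_t\le\ip{G_t}{u_t+\beta u_{t-1}}+E_t-E_{t-1}+\gamma D_{t-1}+2\alpha_t\mu_t(E_t+E_{t-1}).
\]
Let $\Gamma=P_t-P_{t-1}$. By \eqref{eq:iter},
\[
\ip{g_t}{u_t+\beta u_{t-1}}=-E_t+\beta^2E_{t-1}+\beta\ip{\Gamma S_t}{S_{t-1}},\qquad
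u_t+\beta u_{t-1}=2\beta u_{t-1}-P_{t-1}g_t-\Gamma S_t .
\]
Since $\beta S_{t-1}+\xi_t=S_t-G_t$, it follows that
\[
\ip{G_t}{u_t+\beta u_{t-1}}=-E_t+\beta^2E_{t-1}+\ip{\xi_t}{z_t}+\|\xi_t\|_{P_{t-1}}^2+\ip{\Gamma S_t}{S_t-G_t}.
\]
For real numbers, $-y^2/4\le x(x-y)\le\frac32x^2+\frac12y^2$. If $\Gamma_{jj}>0$, then $\Gamma_{jj}\le\tau\nu_t(P_t)_{jj}$ by \eqref{eq:Pvar}. Also $G_{t,j}^2\le2(J_j^*)^2L_t$. The last inner product is thus at most $\frac32\tau\nu_tE_t+\pi_tL_t$. The claim follows from $D_{t-1}\le E_{t-1}/2$.
\end{proof}

\begin{lemma}[Initial iterations]\label{lem:init}
With probability at least $1-e^{-\ell/2}$, for all $0\le t\le t_0$,
\[
\Psi_t\le2\Lambda_*,\quad\|\theta_t-\theta_0\|^2\le Ch\ell t\Lambda_*,\quad
\chi\varrho_t^2\le C(t+1)\Lambda_*,\quad\sum_{k\le t}Y_k\le C\ell(t+1)\Lambda_* .
\]
\end{lemma}

\begin{proof}
Use $\mathcal E=\mathcal E^{(2)}$, so that $\mathcal E_0\le2L_0\le\Lambda_*$. Let $I_t$ be the indicator of $\max_{k\le t}\mathcal E_k\le2\Lambda_*$. For $t\le t_0$ we have $\alpha_t\le2h\ell/(t+1)$, and $\sum_{t\le t_0}\alpha_t\le Ch\ell$.

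If $I_t=1$, then $\|u_k\|\le2\sqrt{\alpha_k\Lambda_*}$ for $k<t$. Summing gives the second bound. The third follows because $\varrho$ is $1$-Lipschitz, $\chi\le1$ and $h\chi\ell\le1$. Also $\|z_t\|\le C\sqrt{\alpha_t\Lambda_*}$.

Lemma~\ref{lem:conc} therefore applies with $\phi_t=I_t\alpha_t$ and $V=Ch\ell\Lambda_*$. As $h\chi\le\ell^{-6}$, it bounds all partial sums of $I_t(\ip{\xi_t}{z_t}+2\alpha_t\|\xi_t\|^2)$ by $C\Lambda_*/\ell$. Moreover, $\sum_{t\le t_0}I_t\iota_t\le C\ell^{-4}+Ch\ell\mu\sqrt{\Lambda_*}\le C/\ell$. Each diagonal entry of $P_t$ starts at a value at most $1/16$, and its total increase up to time $t_0$ is at most $C\ell^{-4}$. Hence $\sum_{t\le t_0}\pi_t\le1/8$.

If $I_{e-1}=1$ and $e\le t_0$, summing \eqref{eq:energy} yields $\mathcal E_e\le\frac54\Lambda_*+C(\Lambda_*+\mathcal E_e)/\ell$, so $I_e=1$. By induction, the first three bounds hold up to time $t_0$. The last follows from Lemma~\ref{lem:conc}(c), applied for each horizon $t$ with $\phi_k=I_k$ and $V=C(t+1)\Lambda_*$. The total failure probability is at most $2(t_0+3)e^{-\ell}\le e^{-\ell/2}$.
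\end{proof}

The next lemma is the core of the proof. It controls the trajectory for as long as $\Psi_t$ has not dropped by more than a given amount $\Delta$. The use of past iterates as comparators is familiar from last-iterate analysis~\cite{sz}.

\begin{lemma}[Stability on a block]\label{lem:block}
Let $s\ge t_0$ be a bounded stopping time, let $T'\in[t_0,2T]$ be an integer, and let $\Lambda,\Delta$ be $\F_s$-measurable. Put $Z=T'\Delta$ and
\[
F_t=E_{t-1}+(\Psi_t-\Lambda)_+,\qquad
X_e=\sum_{t=s}^e|L_t-\Lambda|+\max_{s\le t\le e}\Bigl(\frac{\|\theta_t-\theta_s\|^2}h+\frac{F_t}\gamma\Bigr).
\]
On the event that
\begin{equation}\label{eq:hyp}
\Psi_s\le\Lambda\le2\Lambda_*,\qquad\max\{\vartheta\Lambda,E_{s-1}/8\}\le\Delta\le\Lambda,\qquad\chi\varrho_s^2\le\ell T'\Lambda,
\end{equation}
the following holds with probability at least $1-e^{-\ell/2}$ given $\F_s$. For every $e\in[s,s+T']$ such that $\Psi_t\ge\Lambda-\Delta$ for all $t\in[s,e]$,
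\begin{gather}
X_e\le CZ,\qquad\sum_{t=s}^eY_t\le C\ell^2T'\Lambda,\qquad\sum_{t=s}^e\mu_t\le C\ell^{-5/2}\lambda T',\label{eq:a}\\
\max_{s\le t\le e}F_t/\gamma+\sum_{t=s}^eE_{t-1}\le CZ/\ell,\label{eq:b}\\
\frac{\|\theta_e-\theta_s\|^2}{8h}+\sum_{t=s}^{e-1}\bigl(L_t-L_s+\tfrac12\|R_t-R_s\|^2\bigr)\le CZ/\ell,\label{eq:c}\\
\Bigl\|\sum_{t=s}^{e-1}G_t\Bigr\|\le\frac2h\|\theta_e-\theta_s\|+C\sqrt{\frac Z{h\ell}} .\label{eq:d}
\end{gather}
If $T'\ge T$, the last condition in \eqref{eq:hyp} follows from the first.
\end{lemma}

\begin{proof}
The final remark follows from \eqref{eq:crude} and $\chi/\lambda\le T$. We use $\mathcal E=\mathcal E^{(1)}$ if $h\le1/16$, and $\mathcal E=\mathcal E^{(2)}$ otherwise. In the second case $\Lambda\le2\Delta$ by \eqref{eq:par}. In both cases $\Delta\le\gamma Z/\ell$ and $h\chi\Lambda\le\ell^{-6}\Delta$.

\emph{Step 1: the noise.} For $t\in[s,s+T']$, let $I_t$ be the indicator of $X_t\le\ell Z$. It is $\F_t$-measurable and nonincreasing in $t$. Put $\mathcal D=\sqrt{h\ell Z}$. If $I_t=1$, then
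\[
\|\theta_t-\theta_s\|\le\mathcal D,\qquad\chi\varrho_t^2\le C\ell T'\Lambda,\qquad\|z_t\|\le C\gamma\mathcal D .
\]
For the last bound, use $E_{t-1}\le\gamma\ell Z$ and, when $h>1/16$, also $L_t\le\Lambda+F_t\le C\gamma\ell Z$. Furthermore $\sum_tI_tL_t\le C\ell T'\Lambda$. By Cauchy--Schwarz and (A2),
\begin{equation}\label{eq:mu}
\sum_tI_t\mu_t\le C\mu T'\sqrt{\ell\Lambda}\le C\ell^{-5/2}\lambda T'\le C\ell^{-5/2}/h .
\end{equation}
Apply Lemma~\ref{lem:conc} with $\phi_t=I_t$ and $V=C\ell T'\Lambda$. Note that $\ell\sqrt{\chi V}\le C\sqrt{Z/(h\ell^3)}$. We obtain $\sum_tI_tY_t\le C\ell^2T'\Lambda$ and, for all partial sums starting at $s$,
\begin{equation}\label{eq:noise}
\begin{gathered}
\sum I_t\|\xi_t\|^2+\Bigl\|\sum I_t\xi_t\Bigr\|^2\le\frac{CZ}{h\ell^3},\\
\Bigl|\sum I_t\ip{\xi_t}{z_t}\Bigr|\le\frac{C\gamma Z}\ell,\qquad
\Bigl|\sum I_t\ip{\xi_t}{\theta_t-\theta_s}\Bigr|\le\frac{CZ}\ell .
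\end{gathered}
\end{equation}
For each fixed value of $e-s$, the vectors
\[
y_{t,e}=\sum_{\substack{s\le i\le t<j\le e\\ j-i>1/\gamma}}\frac{\theta_t-\theta_i}{(j-i)^2}
\]
are $\F_t$-measurable. At most $l$ pairs with $j-i=l$ satisfy $i\le t<j$, and $\sum_{l\le2T}1/l\le\ell$. Hence $I_t\|y_{t,e}\|\le2\ell\mathcal D$, and Lemma~\ref{lem:conc} gives
\begin{equation}\label{eq:noise2}
\Bigl|\sum_{t=s}^{e-1}I_t\ip{\xi_t}{y_{t,e}}\Bigr|\le CZ\qquad\text{for all }e\in[s,s+T'] .
\end{equation}
We have used at most $2T+6$ applications of the lemma, so the failure probability is at most $e^{-\ell/2}$.

The rest of the proof is deterministic and proceeds by induction on $e$. The case $e=s$ follows from $E_{s-1}\le8\Delta$ and $|L_s-\Lambda|\le2\Delta$. Let $e>s$ be as in the statement, and assume $I_{e-1}=1$. From this we derive \eqref{eq:b}--\eqref{eq:d} and $X_e\le CZ$, with constants independent of $e$. Then $I_e=1$, which closes the induction and gives the rest of \eqref{eq:a}.

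\emph{Step 2: kinetic energy.} For $s\le t<e$, we have $\tau\nu_t\le\gamma\ell^{-4}$, and $\alpha_t\mu_t\le C\gamma\ell^{-5/2}$ by \eqref{eq:mu}. If $h\le1/16$, then also $\alpha_t/2\le\gamma/16$. Thus $\iota_t\le\gamma/8$. If $h>1/16$, then $\sum\pi_t\le C\ell^{-4}$ by \eqref{eq:M}, so $\sum_{t=s}^{e-1}\pi_tL_t\le C\gamma Z/\ell$. Summing \eqref{eq:energy} and using \eqref{eq:noise}, we get for $s<j\le e$
\[
\mathcal E_j-\mathcal E_s+\frac\gamma4\sum_{t=s}^{j-1}E_{t-1}\le\frac18E_{j-1}+\frac{C\gamma Z}\ell .
\]
We also have $\mathcal E_j-\mathcal E_s\ge\frac38F_j-32\Delta$, by \eqref{eq:equiv}. For $\mathcal E^{(1)}$ this uses $\Psi_j\ge\Lambda-\Delta$ and $\mathcal E_s\le\Lambda+3\Delta$. For $\mathcal E^{(2)}$ it uses $\mathcal E_s\le16\Lambda\le32\Delta$. This proves \eqref{eq:b}.

\emph{Step 3: regret between two times.} Fix $s\le i<j\le e$ and put $x_t=\theta_t-\theta_i$. Summation by parts gives
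\[
\sum_{t=i}^{j-1}\ip{g_t}{x_t}=\beta\ip{S_{j-1}}{x_j}+\sum_{t=i}^{j-1}\bigl(\gamma\ip{S_t}{x_t}+\beta E_t\bigr).
\]
By \eqref{eq:M} and Young's inequality,
\[
\gamma\ip{S_t}{x_t}=\frac{\|x_t\|_{M_t}^2-\|x_{t+1}\|_{M_t}^2}{2h}+\frac\gamma2E_t,\qquad
|\ip{S_{j-1}}{x_j}|\le\frac{\|x_j\|_{M_{j-1}}^2}{4h}+\frac{E_{j-1}}\gamma .
\]
The squared norms telescope, apart from the term $\frac1{2h}\sum_{t=i+1}^{j-1}\ip{(M_t-M_{t-1})x_t}{x_t}$. Define
\[
Q[i,j]=\sum_{k=1}^p\bigl(\operatorname{osc}_{t\in[i,j]}\theta_{t,k}\bigr)^2 .
\]
Applying \eqref{eq:M} to each coordinate bounds that term by $C\ell^{-4}Q[i,j]/h$. Hence
\begin{equation}\label{eq:regret}
\frac{\|\theta_j-\theta_i\|^2}{8h}+\sum_{t=i}^{j-1}\ip{g_t}{\theta_t-\theta_i}
\le\frac{CQ[i,j]}{h\ell^4}+\sum_{t=i}^{j-1}E_t+\frac{E_{j-1}}\gamma .
\end{equation}

\emph{Step 4: the self-bounding estimate.} Let
\[
\mathcal N[i,j]=\sum_{i\le i'<j'\le j}\frac{\|\theta_{j'}-\theta_{i'}\|^2}{(j'-i')^2},\qquad\mathcal N=\mathcal N[s,e].
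\]
Lemma~\ref{lem:osc}, summed over the coordinates, gives $Q[i,j]\le C\ell\,\mathcal N[i,j]$.

We now bound each term of $\mathcal N$. If $j-i\le1/\gamma$, Cauchy--Schwarz gives $\|\theta_j-\theta_i\|^2\le2h\sum_{t=i}^{j-1}E_t$. If $j-i>1/\gamma$, we use \eqref{eq:regret} together with the following consequence of \eqref{eq:taylor}:
\[
-\ip{g_t}{\theta_t-\theta_i}\le|L_t-\Lambda|+|L_i-\Lambda|+4\mu_t\mathcal D^2-\ip{\xi_t}{\theta_t-\theta_i}.
\]
Sum these bounds for $\|\theta_j-\theta_i\|^2/(8h)$ with weights $(j-i)^{-2}$. There are five contributions.
\begin{itemize}
\item A pair $i'<j'$ lies in at most $l$ intervals $[i,i+l]$. So $\sum_{i<j}\mathcal N[i,j]/(j-i)^2\le\ell\mathcal N$, and the $Q$ terms contribute at most $C\ell^{-2}\mathcal N/h$.
\item By the count in Step 1, the terms $E_t$, $|L_t-\Lambda|$ and $4\mu_t\mathcal D^2$ have total weight at most $\ell$ for each $t<e$. By \eqref{eq:b}, \eqref{eq:mu} and $X_{e-1}\le\ell Z$, they contribute at most $C\ell^2Z$.
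\item The term $|L_i-\Lambda|$ has total weight at most $\sum_j1/(j-i)\le\ell$ for each $i<e$. These terms contribute at most $\ell^2Z$.
\item Since $\sum_{l>1/\gamma}l^{-2}\le2\gamma$, the terms $E_{j-1}/\gamma$ contribute at most $2\sum_jE_{j-1}\le CZ$.
\item The noise terms add up to the negative of the sum in \eqref{eq:noise2}, and contribute at most $CZ$.
\end{itemize}
Therefore $\mathcal N\le C\ell^{-2}\mathcal N+Ch\ell^2Z$. Absorbing the first term gives
\begin{equation}\label{eq:Q}
Q[s,e]\le C\ell\mathcal N\le Ch\ell^3Z .
\end{equation}

\emph{Step 5: closing the induction.} Take $i=s$ in \eqref{eq:regret}. By \eqref{eq:Q} and \eqref{eq:b}, its right side is at most $CZ/\ell$. Together with \eqref{eq:taylor}, \eqref{eq:mu} and \eqref{eq:noise}, this proves \eqref{eq:c} with any $j\in(s,e]$ in place of $e$. Since $L_s\le\Lambda$ and $L_t\ge\Lambda-\Delta-E_{t-1}/8$,
\[
|L_t-\Lambda|\le L_t-L_s+2\Delta+E_{t-1}/4,\qquad|L_e-\Lambda|\le\Delta+F_e .
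\]
Combining these bounds with \eqref{eq:b} and \eqref{eq:c} gives $X_e\le CZ$. Finally, summation by parts gives
\[
\sum_{t=s}^{e-1}g_t=\beta(S_{e-1}-S_{s-1})-\frac1hM_{e-1}(\theta_e-\theta_s)+\frac1h\sum_{t=s+1}^{e-1}(M_t-M_{t-1})(\theta_t-\theta_s).
\]
By \eqref{eq:b}, $\|S_{t-1}\|^2\le2E_{t-1}/\alpha\le CZ/(h\ell)$ for $t\in[s,e]$. By \eqref{eq:M}, the last sum has norm at most $C\ell^{-4}Q[s,e]^{1/2}$. With \eqref{eq:Q} and \eqref{eq:noise}, this proves \eqref{eq:d}.
\end{proof}

\begin{lemma}[Progress on a block]\label{lem:prog}
Let $c_1=2^{-9}$. In Lemma~\ref{lem:block}, take $T'=T$, $\Lambda=\Psi_s\le2\Lambda_*$ and $\Delta=\max\{\vartheta\Lambda,E_{s-1}/8\}$, and suppose that $K(\theta_s)\succeq\lambda I$. On the event of that lemma, $\Psi_t\le\Lambda-c_1\Delta$ for some $t\in(s,s+T]$.
\end{lemma}

\begin{proof}
If $\Lambda=0$, the iteration is at rest and the claim holds. Otherwise suppose that the claim fails. Then Lemma~\ref{lem:block} applies with $e=s+T$. Insert $L_t-L_s\ge-c_1\Delta+(E_{s-1}-E_{t-1})/8$ in \eqref{eq:c} and use \eqref{eq:b}. This gives
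\[
\frac{\|\theta_e-\theta_s\|^2}{8h}+\frac12\sum_{t=s}^{e-1}\|R_t-R_s\|^2+\frac{TE_{s-1}}8\le2c_1Z .
\]
In particular $E_{s-1}/8\le2c_1\Delta<\Delta$. Hence $\Delta=\vartheta\Lambda$ and $L_s\ge(1-2c_1)\Lambda$. It follows that $Z/h=\lambda T^2\Lambda$ and $hZ\le\Lambda/\lambda$.

The Gauss--Newton direction $v=J_s^\top K(\theta_s)^{-1}R_s$ satisfies $J_sv=R_s$ and $\|v\|^2\le2\Lambda/\lambda$. By \eqref{eq:d},
\[
\sum_{t=s}^{e-1}\ip{G_t}v\le\bigl(8\sqrt{2c_1}+C\ell^{-1/2}\bigr)T\Lambda=\bigl(\tfrac12+C\ell^{-1/2}\bigr)T\Lambda .
\]
On the other hand,
\[
\ip{G_t}v\ge\ip{R_t}{R_s}-2\mu_t\|\theta_t-\theta_s\|\|v\|\ge L_s-\tfrac12\|R_t-R_s\|^2-C\mu_t\Lambda/\lambda .
\]
By \eqref{eq:a}, the same sum is therefore at least $(1-4c_1-C\ell^{-5/2})T\Lambda$. This is a contradiction.
\end{proof}

\subsection{Completion of the Proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Put $s_0=t_0$, and define recursively $\Lambda_k=\Psi_{s_k}$, $\Delta_k=\max\{\vartheta\Lambda_k,E_{s_k-1}/8\}$ and
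\[
s_{k+1}=\min\bigl(\{t>s_k:\Psi_t\le\Lambda_k-c_1\Delta_k\}\cup\{s_k+T\}\bigr).
\]
Block $k$ is the interval $[s_k,s_{k+1})$. Call it \emph{admissible} if $\Lambda_k\le2\Lambda_*$ and $K(\theta_{s_k})\succeq\lambda I$. Call it \emph{bad} if it is admissible and $\Lambda_{k+1}>\Lambda_k-c_1\Delta_k$. Being bad is an $\F_{s_{k+1}}$-measurable event. By Lemma~\ref{lem:prog}, it has probability at most $e^{-\ell/2}$ given $\F_{s_k}$.

\paragraph{The sampling event.}
Let $k_0=\lceil12\ell T/(c_1\vartheta)\rceil$, so that $T\le k_0\le e^{\ell/8}$. We intersect the following events.
\begin{enumerate}[label=(G\arabic*)]
\item The conclusions of Lemma~\ref{lem:init} hold. So do those of Lemma~\ref{lem:block} for $s=t_0$, $\Lambda=\Delta=2\Lambda_*$ and every $T'\in[t_0,2T]$.
\item For each admissible $k<k_0$, the conclusions of Lemma~\ref{lem:block} hold at $s=s_k$, for both $(T',\Lambda,\Delta)=(T,\Lambda_k,\Delta_k)$ and $(2T,2\Lambda_*,2\Lambda_*)$.
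\item For each $j\ge1$, fewer than $j$ of the first $jk_0$ blocks are bad.
\end{enumerate}
The event (G3) fails with probability at most $\sum_{j\ge1}\binom{jk_0}je^{-j\ell/2}\le\sum_{j\ge1}(k_0e^{1-\ell/2})^j$. The total failure probability is thus at most $Ck_0e^{-\ell/2}\le e^{-\ell/4}$. From now on we work on the intersection. None of the first $k_0$ blocks is bad, and at most $k/k_0$ of the first $k$ blocks are bad.

\paragraph{Decay and parameter movement.}
For $t\ge t_0$, \eqref{eq:crude} and \eqref{eq:M} give $\sqrt{E_t}\le2\sqrt{E_{t-1}}+\sqrt{2L_t/\lambda}$ and $L_{t+1}\le2L_t+E_t$. Hence, for every choice of minibatches,
\begin{equation}\label{eq:growth}
\Psi_{t+1}\le(C/\lambda)\Psi_t\le e^\ell\Psi_t .
\end{equation}
We show by induction that every block is admissible. Suppose this is true of blocks $0,\dots,k-1$, where $k\ge0$. A block that is not bad multiplies the level $\Lambda_i$ by at most $e^{-c_1\vartheta}$, and a bad block multiplies it by at most $e^{\ell T}$. Thus
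\begin{equation}\label{eq:decay}
\Lambda_i\le2\Lambda_*\exp(-c_1\vartheta i+2\ell Ti/k_0)\le2\Lambda_*e^{-c_1\vartheta i/2},\qquad i\le k .
\end{equation}
Put $\bar\Lambda_i=2\Lambda_*e^{-c_1\vartheta i/4}$, and note that $\sum_i\bar\Lambda_i^{1/2}\le C\sqrt{\Lambda_*}/\vartheta$.

Consider a block $i<k$ with $i\ge k_0$. By \eqref{eq:growth}, \eqref{eq:decay} and the choice of $k_0$, we have $\Psi_t\le e^{-2\ell T}\bar\Lambda_i$ throughout the block. Using \eqref{eq:crude}, $\|u_{t-1}\|^2\le\Psi_t$ and $e^{-\ell}\le h\lambda$, we get on this block
\begin{equation}\label{eq:late}
\max\{L_t,Y_t\}\le\bar\Lambda_i,\qquad\|\theta_{s_{i+1}-1}-\theta_{s_i-1}\|\le\vartheta\bar\Lambda_i^{1/2}.
\end{equation}
For a block $i<k$ with $i<k_0$, apply \eqref{eq:a} with $e=s_{i+1}-1$. Use also $\|u_{s_i-1}\|^2\le16\alpha\Delta_i$ and $\vartheta\Lambda_i\le\Delta_i\le(\Lambda_i-\Lambda_{i+1})/c_1$. This gives
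\[
\|\theta_{s_{i+1}-1}-\theta_{s_i-1}\|\le C\sqrt{\vartheta\Delta_i/\lambda}\le C\bigl(\sqrt{\Lambda_i}-\sqrt{\Lambda_{i+1}}\bigr)/\sqrt\lambda .
\]
Lemma~\ref{lem:init} and $ht_0\le1/\lambda$ give $\|\theta_{t_0-1}-\theta_0\|^2\le C\ell\Lambda_*/\lambda$. Also $\|u_{s_k-1}\|^2\le\Lambda_k\le2\Lambda_*$. Adding these displacements, we obtain $\|\theta_{s_k}-\theta_0\|\le C\sqrt{\ell\Lambda_*/\lambda}$. By (A2),
\[
\|J_{s_k}-J_0\|\le C\ell^{-5/2}\sqrt\lambda\le\sqrt\lambda .
\]
Hence $K(\theta_{s_k})\succeq\lambda I$, and block $k$ is admissible. This completes the induction.

\paragraph{The three bounds.}
On block $k$ we have $L_t\le C(\gamma T/\ell)\bar\Lambda_k$. This follows from \eqref{eq:b} if $k<k_0$ and from \eqref{eq:late} otherwise, since $\gamma T\ge\ell$. On that block $t\le(k+2)T$, so $\vartheta k\ge h\lambda t-2$. Together with Lemma~\ref{lem:init} for $t<t_0$, this proves the bound on $L_t$.

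By \eqref{eq:a}, \eqref{eq:late} and Cauchy--Schwarz, the sum of $\sqrt{Y_t}$ over block $k$ is at most $C\ell T\bar\Lambda_k^{1/2}$. The sum over $t<t_0$ is at most $C\ell T\sqrt{\Lambda_*}$. Adding up and using $T/\vartheta=1/(h\lambda)$ proves the second bound.

For the third bound, note that the condition $\Psi_t\ge\Lambda-\Delta$ is automatic when $\Delta=\Lambda$. So (G1) gives
\begin{equation}\label{eq:prefix}
\sum_{k\le t}Y_k\le C\ell^2(t+1)\Lambda_*
\end{equation}
for $t\le2T$. Any window of $T$ consecutive times lies in $[0,2T]$, in $[s_k,s_k+2T]$ for some $k<k_0$, or in $[s_{k_0},\infty)$. By \eqref{eq:prefix}, (G2) and \eqref{eq:late} respectively, the sum of $Y_t$ over the window is at most $C\ell^2T\Lambda_*$. In particular, \eqref{eq:prefix} holds for all $t$. Therefore
\[
U_t\le\frac1{t+1}\sum_{k\le t}Y_k+\nu\sum_{k\le t}\beta_2^{t-k}Y_k
\le C\ell^2\Lambda_*\Bigl(1+\frac{\nu T}{1-\beta_2^T}\Bigr)\le C\ell^2(1+\nu T)\Lambda_*,
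\]
where the last step uses $\nu_{T-1}\le\nu+1/T$.
\end{proof}

\section{Proof of Theorems~\ref{thm:reg} and~\ref{thm:pinn}}\label{app:net}

\subsection{Initialization and Auxiliary Residuals}

Put $\omega_r=1+\|w_r^{(0)}\|^2$. We quote the following estimates, with failure probability $\delta/4$.

\begin{lemma}[{\cite[Lemmas 8 and 16]{gao}}]\label{lem:gao}
For regression, if $m\ge C\lambda_0^{-1}\log(8n/\delta)$, then $K(\theta^{(0)})\succeq\frac34\lambda_0I$ with probability at least $1-\delta/4$. For the PINN, let $\ell_m=d^2+\log^2(Cmd^2/(\delta\lambda_0))$. If $m\ge C\ell_m\lambda_0^{-1}\log(4N/\delta)$, then with probability at least $1-\delta/4$,
\[
K(\theta^{(0)})\succeq\tfrac34\lambda_0I,\qquad\max_r\omega_r^2\le C\ell_m,\qquad\frac1m\sum_r\omega_r^2\le Cd^2 .
\]
\end{lemma}

Since $\ell_m\le2d^2\ell^2$, these width conditions follow from \eqref{eq:width}. We treat the PINN first. Condition on hidden weights that satisfy the last bound of the lemma, and apply Hoeffding's inequality to the signs $a_r^{(0)}$. Outside a further event of probability $\delta/4$,
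\begin{equation}\label{eq:hoeff}
\max_i|\Delta u_{\theta^{(0)}}(x_i)|\le Cd\sqrt\ell,\qquad\max_j|u_{\theta^{(0)}}(z_j)|\le C\sqrt\ell .
\end{equation}
Fix an initialization with all these properties.

We have $\Delta_x\sigma(w^\top\widetilde x)=q(w)\sigma''(w^\top\widetilde x)$, where $q(w)=\frac12\sum_{k\le d}w_k^2$. Fix a smooth function $\psi$ supported in $[-3,3]$ with $\psi(a)=a$ on $[-2,2]$, and put $q_r(w)=\omega_r\psi(q(w)/\omega_r)$. On the support of $q_r$ we have $\|\nabla q\|^2=2q\le6\omega_r$. Hence, everywhere,
\[
|q_r|\le C\omega_r,\qquad\|\nabla q_r\|\le C\sqrt{\omega_r},\qquad\|\nabla^2q_r\|\le C .
\]
Define two groups of auxiliary residuals by
\begin{align*}
\sqrt H\,r_i(\theta)&=\frac1{\sqrt m}\sum_r\psi(a_r)q_r(w_r)\sigma''(w_r^\top\widetilde x_i)-f(x_i),&&i\in\mathcal I_1,\\
\sqrt H\,r_j(\theta)&=\sqrt{\alpha_{\rm BC}}\Bigl(\frac1{\sqrt m}\sum_r\psi(a_r)\sigma(w_r^\top\widetilde z_j)-\varphi(z_j)\Bigr),&&j\in\mathcal I_2 .
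\end{align*}
Let $\mathcal S=\{\theta:\max_r\|\theta_r-\theta_r^{(0)}\|<1\}$. On this open set, $|a_r|\le2$ and $q(w_r)\le\omega_r$. There the auxiliary residuals and their derivatives equal the true ones divided by $\sqrt H$.

\begin{lemma}[Properties of the auxiliary residuals]\label{lem:aux}
If $C_H$ is large enough, (A1) and (A2) hold with $H_1=1/2$, $H_2=1/(2d^2)$, $\Lambda_*=C\ell$ and $\mu=C\ell/\sqrt m$. Moreover, the block of $g_t$ belonging to any one neuron has norm at most $\mu\sqrt{Y_t}$.
\end{lemma}

\begin{proof}
The function $\tanh$ and all its derivatives are bounded. For $i\in\mathcal I_1$ and all $\theta$,
\[
|\partial_{a_r}r_i|\le\frac{C\omega_r}{\sqrt{Hm}},\qquad
|\partial_{w_{r,k}}r_i|\le\frac{C(\sqrt{\omega_r}+\omega_r|\widetilde x_{i,k}|)}{\sqrt{Hm}} .
\]
The squares of these bounds sum to at most $\frac C{Hm}\sum_r(\omega_r^2+d\omega_r)\le Cd^2/H$. For $j\in\mathcal I_2$, the corresponding bounds are $C/\sqrt{Hm}$ and $C|\widetilde z_{j,k}|/\sqrt{Hm}$, and their squares sum to at most $C/H$. With \eqref{eq:pinnpar}, this proves (A1).

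The Hessian of each residual is block diagonal over the neurons. Each of its blocks, and each neuron's block of the gradient, has norm at most $C\max_r\omega_r/\sqrt{Hm}\le C\ell/\sqrt m$. This gives the Lipschitz bound for $J$ and, by Cauchy--Schwarz, the last assertion.

The auxiliary Gram matrix at initialization is at least $\frac{3\lambda_0}{4H}I=6\lambda I$. By \eqref{eq:hoeff}, $\varrho_0^2\le C\ell$. Finally, \eqref{eq:width} gives $\mu\sqrt{\Lambda_*}\le C\ell^{3/2}/\sqrt m\le\ell^{-3}\lambda$.
\end{proof}

For regression there is one group, of the same form as $\mathcal I_2$ with $\alpha_{\rm BC}=1$, and $H=C_H$. The same argument proves Lemma~\ref{lem:aux} with $H_1=1$, and no bound on $\omega_r$ is needed.

\subsection{Completion of the Proof}

\begin{proof}[Proof of Theorems~\ref{thm:reg} and~\ref{thm:pinn}]
Run \eqref{eq:iter} on the auxiliary residuals from $\theta_0=\theta^{(0)}$, with the same minibatches as Adam and with
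\[
\widehat v_t=\nu_t\sum_{k\le t}\beta_2^{t-k}g_k^{\odot2},\qquad
A_t=\operatorname{diag}\Bigl(\min\Bigl\{\frac{H\sqrt{\widehat v_t}}\epsilon,\ \tau\Bigr\}\Bigr).
\]
Since $\widehat v_t\ge(1-\nu_t)\widehat v_{t-1}$, we have $A_t\succeq(1-\nu_t)A_{t-1}$, so (A3) holds. Thus the conclusions of Proposition~\ref{prop} hold with conditional probability at least $1-e^{-\ell/4}\ge1-\delta/2$. We work on this event.

The clipping is never active. Indeed, by Lemma~\ref{lem:aux} and the damping condition in \eqref{eq:width}, every coordinate $j$ satisfies
\[
\frac{H\sqrt{\widehat v_{t,j}}}\epsilon\le\frac{H\mu\sqrt{U_t}}\epsilon
\le\frac{CH\ell^{5/2}\sqrt{1+\nu T}}{\bar\epsilon}\le\tau .
\]

The cutoffs are never active either. We have $\alpha_t\le h\gamma_t$ and
\[
\sum_{t\ge k}\gamma_t\beta^{t-k}\le\sum_{j\ge0}\beta^j\Bigl(\gamma+\frac1{j+1}\Bigr)\le2+\log\frac1\gamma\le\ell .
\]
Let $u_{t,r}$ be the block of $u_t$ belonging to neuron $r$. Then
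\begin{equation}\label{eq:neuron}
\sum_{t\ge0}\max_r\|u_{t,r}\|\le h\mu\sum_{t\ge0}\gamma_t\sum_{k\le t}\beta^{t-k}\sqrt{Y_k}
\le\frac{C\ell^2\mu\sqrt{\Lambda_*}}\lambda\le\frac C\ell\le\frac12 .
\end{equation}
So the auxiliary iterates stay in $\mathcal S$.

Suppose that $\theta^{(k)}=\theta_k$ for all $k\le t$. Then $g^{(k)}=Hg_k$ for $k\le t$, and hence $\widehat s^{(t)}=H\gamma_tS_t$ and $\widehat v^{(t)}=H^2\widehat v_t$. By \eqref{eq:warm}, $H\gamma_t\eta_t/\epsilon=\alpha_t$. The updates \eqref{eq:adam} and \eqref{eq:iter} therefore agree at time $t$. By induction, the two trajectories coincide.

The true loss is $H$ times the auxiliary loss on $\mathcal S$. Since $\Lambda_*=C\ell$ and $h\lambda=\bar\eta\lambda_0/8$, Proposition~\ref{prop} gives \eqref{eq:rate}. By \eqref{eq:neuron}, the trajectory has finite length and so converges. Its limit has zero loss by continuity. The initialization and the sampling each fail with probability at most $\delta/2$, which completes the proof.
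\end{proof}

\end{document}
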